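# Frank-Wolfe with Arbitrary Linear Sketches: Unified Algorithms and Nearly Matching High-Dimensional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Data sampling, coordinate sampling, random sparsification, partial participation and aggregated communication all show an optimization method a random linear sketch of a Jacobian. We characterize the dimension-free complexity of smooth constrained minimization for every oracle of this kind. We assume that a sketch can be evaluated at two points and that the gradient at the starting point is known. The summands of the objective need not be convex.

The answer depends on a single function: the number $m(\delta)$ of calls needed to estimate $\nabla f(x)-\nabla f(y)$ with error $\delta\|x-y\|$. Let $f$ be convex and $L$-smooth on a set of diameter $D$, and put $\kappa=LD^2/\varepsilon$. The complexity is then
$$\sup_{\delta\ge\varepsilon/D^2} m(\delta)\sqrt{\delta D^2/\varepsilon},$$
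up to a factor $\kappa^{o(1)}$ and a constant rescaling of $\varepsilon$. One Frank-Wolfe method attains it for all oracles while using only $\kappa^{1+o(1)}$ linear minimizations. An analogous formula holds for the non-convex Frank-Wolfe gap, with $\log^2\kappa$ in place of $\kappa^{o(1)}$. The upper bounds hold in every dimension. The lower bounds hold for all randomized algorithms when the coordinate blocks are sufficiently large.

## 1 INTRODUCTION

We study the problem
$$\min_{x\in\mathcal X}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
where the compact convex set $\mathcal X\subset\mathbb R^d$ is accessed through a linear minimization oracle (LMO). The Frank-Wolfe (FW) method (Frank and Wolfe, 1956; Jaggi, 2013) is the standard tool in this situation. When exact gradients are too expensive, it is run with an estimate $g^k$ of $\nabla f(x^k)$:
$$s^k\in\arg\min_{s\in\mathcal X}\langle g^k,s\rangle,\qquad x^{k+1}=(1-\eta_k)x^k+\eta_ks^k.\tag{2}$$

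Many estimators have been combined with (2), beginning with variance reduction for finite sums (Hazan and Luo, 2016; Yurtsever et al., 2019; Beznosikov et al., 2023). Nazykov et al. (2024) analyzed more than ten stochastic, coordinate and distributed variants through one recursive bound on the estimation error. Their theorem takes an estimator and returns a rate. Different estimators built from the same information receive different rates, and all the convex bounds scale at best as $1/\varepsilon$. The theorem does not indicate when a better estimator, or a better iteration, exists.

An application usually fixes the available information and leaves the method free. This suggests two questions.

> *1. Given a way of observing gradients, what is the best complexity that any algorithm can achieve?*
>
> *2. Can one projection-free method achieve it for every such oracle, with about as few LMO calls as deterministic Frank-Wolfe?*

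### 1.1 Our contribution

• **A formula for every linear sketch.** We answer both questions, up to subpolynomial factors and in high dimension, for oracles that return random linear combinations of the blocks of $\nabla f_1,\dots,\nabla f_n$ at two points. Sketches may be dense and correlated across workers. The algorithm may choose their distribution adaptively from a given family.

• **Acceleration for all these oracles.** In the convex case, `Nested FW` is nearly optimal in sketch calls and LMO calls simultaneously (Theorem 2.3). It builds on conditional gradient sliding (Lan and Zhou, 2016), nested acceleration (Lin et al., 2015; Lan and Ouyang, 2022) and randomized debiasing (Rhee and Glynn, 2015). The new ingredient is an inequality that survives recursion through arbitrarily many accuracy levels, with a constant loss per level.

• **One construction for all lower bounds.** We turn any hard estimation problem into a chain whose links must be unlocked one at a time. The construction preserves convexity. A variant treats the non-convex FW gap (Theorem 2.4).

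• **New special cases.** At high accuracy we obtain the following.

- The optimal factor for convex averages of individually smooth functions is $n^{3/4}$.
- With unequal smoothness constants, the complexity is governed by their power mean of order $2/5$ (convex) or $2/3$ (non-convex).
- Seeing only the *sum* over a random half of the workers costs a factor $\sqrt n$ in the convex case. It costs at most logarithmic factors in the non-convex case.

Appendix A compares these results with earlier work.

### 1.2 Technical preliminaries

**Notations.** The $d=pq$ coordinates form $p$ blocks of size $q$, and a point is a matrix $x\in\mathbb R^{p\times q}$. Norms and inner products are Euclidean (Frobenius). The Jacobian $J(x)\in\mathbb R^{np\times q}$ stacks $\nabla f_1(x),\dots,\nabla f_n(x)$. Thus $\nabla f=AJ$ with $A=\frac1n(I_p,\dots,I_p)$. We write $f^*=\min_{\mathcal X}f$ and $\mathbf{gap}(x)=\max_{s\in\mathcal X}\langle\nabla f(x),x-s\rangle$. In bounds, $c$ and $C$ denote positive absolute constants that may change from line to line.

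Fix a finite family $\mathcal M$ of positive semidefinite $n\times n$ matrices whose sum is positive definite. For a stack $U=(u_1,\dots,u_n)$ of vectors in any Euclidean space, define the norm
$$\|U\|_{\mathcal M}^2=\max_{M\in\mathcal M}\sum_{i,j}M_{ij}\langle u_i,u_j\rangle .$$

**Assumption 1.1.** The set $\mathcal X$ is convex, compact and of diameter at most $D$.

**Assumption 1.2.** $\|J(x)-J(y)\|_{\mathcal M}\le\|x-y\|$ for all $x,y\in\mathcal X$.

The family $\{e_ie_i^\top/L_i^2\}_{i\le n}$ says that each $f_i$ is $L_i$-smooth. The matrix $I/(n\widetilde L^2)$ expresses mean-square smoothness. Multiples of $\mathbf 1\mathbf 1^\top$ and of $I-\mathbf 1\mathbf 1^\top/n$ express smoothness of $f$ and similarity of the $f_i$. These conditions can be combined freely. In all cases $f$ is $L$-smooth with
$$L:=\max\{\|AU\|:\|U\|_{\mathcal M}\le1\}.$$
We put $\kappa=LD^2/\varepsilon$. The last assumption is used only in the convex case.

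**Assumption 1.3.** The average $f$ is convex on $\mathcal X$.

## 2 MAIN THEOREMS

We first describe the oracle and the quantity that measures its strength. We then state the convex and non-convex results.

### 2.1 Unified oracle

**Definition 2.1.** A *sketching oracle* is a family of probability distributions, called *actions*, on matrices with $np$ columns. In one call the algorithm chooses an action and two points $x,y\in\mathcal X$. A fresh matrix $S$ is drawn from that distribution, and the algorithm receives $S$, $SJ(x)$ and $SJ(y)$.

An algorithm may be randomized and may use its whole history. It knows the oracle, the problem parameters, a point $x^0\in\mathcal X$ and $\nabla f(x^0)$. The first-order methods of Nazykov et al. (2024) are initialized in the same way. All objects are assumed Borel measurable.

**Definition 2.2.** An *$m$-call scheme* chooses $m$ actions, each depending only on private randomness and on the earlier matrices $S$. It then outputs a matrix $\Theta\in\mathbb R^{p\times np}$ whose rows lie in the span of the rows of $S_1,\dots,S_m$. The scheme has *accuracy* $\delta$ if
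$$\mathbb E\|(\Theta-A)U\|^2\le\delta^2\|U\|_{\mathcal M}^2\quad\text{for every matrix $U$ with $np$ rows.}$$
Let $m(\delta)$ be the least number of calls of a scheme of accuracy $\delta$. We assume that it is finite for every $\delta>0$, and set
$$\Gamma_\nu(\mu)=\sup_{\delta\ge\mu}\ \delta^\nu m(\delta),\qquad\nu\in\{1/2,\,1\}.$$

The function $m$ does not depend on $q$ or $\mathcal X$, and $m(\delta)=0$ exactly when $\delta\ge L$. A scheme of accuracy $\delta$ computes
$$\mathrm{Est}_\delta(x,y):=\Theta\,(J(x)-J(y))$$
in $m(\delta)$ calls. This estimates $\nabla f(x)-\nabla f(y)$ with root-mean-square error at most $\delta\|x-y\|$. It need not be unbiased.

### 2.2 Complexity results

**Convex case.**

**Theorem 2.3.** *Fix any sketching oracle, any $\mathcal M$ and $0<\varepsilon\le LD^2$. Consider the problems satisfying Assumptions 1.1–1.3, and put $\Xi=\exp\big(C\sqrt{\log(2\kappa)}\big)$.*

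*(a) For every $q$, `Nested FW` (Section B.2) returns $\hat x\in\mathcal X$ with $\mathbb Ef(\hat x)-f^*\le\varepsilon$. It makes at most $\Xi\kappa$ LMO calls, and its expected number of sketch calls is at most*
$$\Xi\cdot\Gamma_{1/2}\Big(\frac{\varepsilon}{4D^2}\Big)\frac{D}{\sqrt\varepsilon}.$$

*(b) Let $q$ be sufficiently large and let $\mathcal X$ be the ball of diameter $D$ centered at $x^0$. Every algorithm with expected error at most $\varepsilon$ on all these problems makes, on one of them, an expected number of sketch calls of at least*
$$c\cdot\Gamma_{1/2}\Big(\frac{C\varepsilon}{D^2}\Big)\frac{D}{\sqrt\varepsilon}.$$

Methods that output convex combinations of $x^0$ and LMO answers need $\Omega(\kappa)$ LMO calls in high dimension, even with exact gradients (Jaggi, 2013; Lan, 2013). By Section B.1, this applies to every $\mathcal M$. Hence both counts in (a) are nearly optimal.

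With exact gradients, a $\delta$-smooth convex problem takes $\sqrt{\delta D^2/\varepsilon}$ steps. Seeing curvature of size $\delta$ through the oracle takes $m(\delta)$ calls. The theorem says that the largest product of these two numbers determines the complexity.

**Non-convex case.**

**Theorem 2.4.** *Fix any sketching oracle, any $\mathcal M$ and $0<\varepsilon\le\Delta\le LD^2$. Consider the problems satisfying Assumptions 1.1, 1.2 and $f(x^0)-f^*\le\Delta$.*

*(a) For every $q$, iteration (2) with the estimator of Section B.3 returns $\hat x$ with $\mathbb E\,\mathbf{gap}(\hat x)\le\varepsilon$. It makes $O(L\Delta D^2/\varepsilon^2)$ LMO calls, and its number of sketch calls is at most*
$$C\log^2(2\kappa)\cdot\Gamma_1\Big(\frac{\varepsilon}{4D^2}\Big)\frac{\Delta D^2}{\varepsilon^2}.$$

*(b) Let $q$ be sufficiently large and let $\mathcal X$ be the ball of diameter $D$ centered at $x^0$. Every algorithm with expected gap at most $\varepsilon$ on all these problems makes, on one of them, an expected number of sketch calls of at least*
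$$c\cdot\Gamma_1\Big(\frac{C\varepsilon}{D^2}\Big)\frac{\Delta D^2}{\varepsilon^2}.$$

Both lower bounds allow projections and unlimited computation, and they make no linear-span assumption. The proofs are in Sections B.2–B.5.

## 3 ZOO OF SPECIAL CASES

In this section $\mathcal M$ says that each $f_i$ is $L_i$-smooth, so $L=\frac1n\sum_iL_i$. We compute $\Gamma_\nu$ for several oracles. Complexities are understood up to the factors in Theorems 2.3 and 2.4, with large $q$ for the lower bounds. The proofs are in Section B.6.

**Lemma 3.1.** *Suppose that every sketch selects a subset of the rows of $J$. For $\pi_1,\dots,\pi_n\in(0,1]$ put*
$$B_\nu=\Big(\frac1{n^2}\sum_{i=1}^nL_i^2\,\pi_i^{-2/\nu}\Big)^{\nu/2}.$$

*(i) Suppose that some action, or mixture of actions, reveals each row of $\nabla f_i$ with probability $\pi_i$. Suppose also that, within each block, these events are pairwise non-positively correlated. Then $\Gamma_\nu(\mu)\le L^\nu+CB_\nu$ for all $\mu$.*

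*(ii) Suppose that every action reveals an expected fraction at most $\pi_i$ of the rows of $\nabla f_i$. Let $\ell$ be the number of intervals $(2^{-j-1},2^{-j}]$ that contain some $\pi_i$. Then $\Gamma_\nu(\mu)\ge c(L^\nu+B_\nu/\sqrt\ell)$ for $\mu\le\min_iL_i/(2n)$. If all $L_i$ are equal and all $\pi_i$ are equal, this holds for $\mu\le L/(2\sqrt n)$.*

### 3.1 Stochastic methods

Let $p=1$, and let a call return the gradient of one summand chosen by the algorithm. Write $L_{(s)}=(\frac1n\sum_iL_i^s)^{1/s}$.

**Corollary 3.2.** *With $s=2\nu/(2+\nu)$, we have $\Gamma_\nu(\mu)\le Cn^{1-\nu/2}L_{(s)}^\nu$. This is tight up to a factor $C\log^{3/2}(2n)$ for $\mu\le\min_iL_i/(2n)$. If all $L_i$ are equal, it is tight up to a constant for $\mu\le L/(2\sqrt n)$.*

At high accuracy the convex and non-convex complexities are therefore
$$n^{3/4}\sqrt{\frac{L_{(2/5)}D^2}{\varepsilon}}\qquad\text{and}\qquad\frac{\sqrt n\,L_{(2/3)}\,\Delta D^2}{\varepsilon^2}.$$
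The convex bound for `SARAH FW` involves $L_{(2)}$. The importance-sampling bound of Tyurin et al. (2023) for unconstrained non-convex problems involves $L_{(1)}$. When one summand dominates, $L_{(1)}/L_{(2/3)}$ is of order $\sqrt n$.

### 3.2 Coordinate methods

Let $n=1$, and let a call return one block of the gradient, chosen at random or by the algorithm. Lemma 3.1 applies with $\pi_1=1/p$.

**Corollary 3.3.** *For $\mu\le L/2$, $\Gamma_\nu(\mu)\asymp pL^\nu$.*

The upper bound includes single coordinates ($p=d$, $q=1$). There it gives $d\kappa^{1/2+o(1)}$ partial derivatives in the convex case, compared with $d\kappa$ for `JAGUAR`.

### 3.3 Distributed methods with sparsification

A call is now a communication round. Worker $i$ is available with probability $a_i>0$, independently of the others. An available worker sends one uniformly random block, again independently. Lemma 3.1 applies with $\pi_i=a_i/p$.

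**Corollary 3.4.** *We have*
$$\Gamma_{1/2}\le\sqrt L+\frac{Cp}{\sqrt n}\Big(\sum_i\frac{L_i^2}{a_i^4}\Big)^{1/4},\qquad\Gamma_1\le L+\frac{Cp}{n}\Big(\sum_i\frac{L_i^2}{a_i^2}\Big)^{1/2}.$$
*Both bounds are tight up to $C\sqrt\ell$ in the range of Lemma 3.1(ii), even if the server may also assign the blocks adaptively.*

### 3.4 Combining sampling with aggregation

Let $p=1$ and $L_i=L$. Each worker participates independently with probability $1/2$. The server learns who participated, but receives only the sum of their gradients, as in secure aggregation. The sketch is a uniformly random row in $\{0,1\}^n$.

**Corollary 3.5.** *For $\rho=L/\mu>1$,*
$$\Gamma_1(\mu)\asymp L,\qquad\frac{\Gamma_{1/2}(\mu)}{\sqrt\mu}\asymp\sqrt\rho+\min\Big\{\frac{\rho^2}{n},\sqrt{n\rho}\Big\}.$$

The convex complexity thus has three regimes:

- $\sqrt\kappa$ for $C\le\kappa\le n^{2/3}$;
- $\kappa^2/n$ for $n^{2/3}\le\kappa\le n$;
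- $\sqrt{n\kappa}$ for $\kappa\ge n$.

If the same workers send their gradients separately, Lemma 3.1 gives $\sqrt\kappa$ throughout.

## 4 LIMITATIONS

Nonlinear compressors such as TopK are not sketching oracles. The lower bounds need large blocks, and they use summands that need not be convex. We count oracle calls only. The schemes behind Section 3 are explicit, but finding an optimal scheme for an arbitrary oracle may be expensive. We do not know whether $\Xi$ can be replaced by a power of $\log\kappa$.

# Supplementary Material

## A MISSING COMPARISON AND DETAILS

**Table 1.** Sketch calls for $L_i=L$ and $\kappa\ge C\sqrt n$. Initialization and subpolynomial factors are omitted. Non-convex entries show only the dependence on $n$, $p$ and $\varepsilon$. The earlier bounds are those reported by Nazykov et al. (2024), with $p=d$ for `JAGUAR`. The last two columns have matching lower bounds for large $q$.

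| Oracle | Earlier method | Earlier CVX | Earlier nCVX | CVX here | nCVX here |
|---|---|---|---|---|---|
| One summand | `SARAH FW` | $\sqrt n\,\kappa$ | $\sqrt n/\varepsilon^2$ | $n^{3/4}\sqrt\kappa$ | $\sqrt n/\varepsilon^2$ |
| One block | `JAGUAR` | $p\kappa$ | $p^2/\varepsilon^2$ | $p\sqrt\kappa$ | $p/\varepsilon^2$ |
| One block per worker | `MARINA FW` | $(1+\frac p{\sqrt n})\kappa$ | $(1+\frac{p^2}n)/\varepsilon^2$ | $(1+\frac p{n^{1/4}})\sqrt\kappa$ | $(1+\frac p{\sqrt n})/\varepsilon^2$ |
| Sum over a random half | – | – | – | $\sqrt\kappa+\min\{\frac{\kappa^2}n,\sqrt{n\kappa}\}$ | $1/\varepsilon^2$ |

The non-convex upper bounds in the first three rows can also be obtained by retuning the earlier step sizes.

**Upper bounds.** Viewing variance reduction as Jacobian sketching is due to Gower et al. (2021) and Hanzely and Richtárik (2019). They prove convergence rates for general sketches, without a minimax characterization. The factor $n^{3/4}$ for convex sums of non-convex functions is attained with proximal steps by Katyusha X (Allen-Zhu, 2018). The estimator in Section B.3 follows the nested and binary-tree estimators of Zhou et al. (2020) and Asi et al. (2021).

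**Lower bounds.** Randomly embedded chains are a standard tool (Woodworth and Srebro, 2016; Carmon et al., 2020; Arjevani et al., 2023). Zhou and Gu (2019) obtain $n^{3/4}$ for linear-span algorithms under mean-square smoothness. Zhou (2026) notes that under individual smoothness a gap remains for linear systems. Our instances are individually smooth but not quadratic, so the quadratic question stays open. Buzaglo and Kornowski (2026) prove a lower bound on the stochastic FW gap for zero-respecting algorithms.

The closest construction is that of Peng et al. (2026) for unconstrained non-convex finite sums. They spread each hidden direction over all summands and open a gate once it has been estimated. Xia and Yuan (2026) use related gates for non-convex zeroth-order problems. We share that idea. Here the hidden distribution comes from a minimax argument for an arbitrary oracle, and the gate is built to be convex.

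## B MISSING METHODS, DETAILS AND PROOFS

### B.1 Technical facts

For all vectors $o,z,u$,
$$2\langle o-z,z-u\rangle=\|o-u\|^2-\|z-u\|^2-\|z-o\|^2.\tag{3}$$
If $z=(o+z')/2$, then
$$4\langle o-z,z-u\rangle=\|o-u\|^2-\|z'-u\|^2.\tag{4}$$

Write each $M\in\mathcal M$ as a sum of rank-one matrices. This shows that for every linear map $\Lambda$,
$$\|(\Lambda u_1,\dots,\Lambda u_n)\|_{\mathcal M}\le\|\Lambda\|_{\rm op}\|U\|_{\mathcal M}.\tag{5}$$
Let $U$ attain the maximum defining $L$, and put $b_i=\langle u_i,AU\rangle/L^2$. By (5),
$$\tfrac1n\textstyle\sum_ib_i=1,\qquad\|(b_1u,\dots,b_nu)\|_{\mathcal M}\le\|u\|/L\quad\text{for all }u.\tag{6}$$
So every $L$-smooth $f$ satisfies Assumption 1.2 with $f_i=b_if$.

**Lemma B.1** (Jaggi, 2013, Theorem 2). *Run FW with steps $2/(k+2)$ for $N_0\ge2$ iterations on a convex $L'$-smooth function over a compact convex set of diameter $D'$. Then some iterate has FW gap at most $7L'D'^2/N_0$.*

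### B.2 Convex upper bound: Theorem 2.3(a)

Put $\mu=\varepsilon/(4D^2)$ and $\Gamma=\Gamma_{1/2}(\mu)$. For $j\ge0$, let $\Theta_j$ be a scheme of accuracy $\delta_j=4^j\mu$ with at most $\Gamma/\sqrt{\delta_j}$ calls. Define
$$G(x)=\nabla f(x^0)+(\mathbb E\Theta_0)(J(x)-J(x^0)).$$
By Jensen's inequality, $\|G(x)-\nabla f(x)\|\le\mu D$ on $\mathcal X$. We first make the estimators of all accuracies unbiased for this one vector field.

**Lemma B.2.** *For every $\delta>0$ there is an estimator $\widehat{\rm Est}_\delta(x,y)$ with mean $G(x)-G(y)$ and variance at most $\delta^2\|x-y\|^2$. Its expected number of calls is at most $C\Gamma\delta^{-1/2}(1+\mu/\delta)^2$.*

**Proof.** If $\delta<6\mu$, average $\lceil\mu^2/\delta^2\rceil$ independent copies of $\Theta_0$.

Otherwise choose $j$ with $\delta/24<\delta_j\le\delta/6$, and use the matrix
$$\hat\Theta=\Theta_j+\sum_{i<j}4^{j-i}I_i\,(\Theta_i-\Theta_{i+1}),\qquad I_i\sim\mathrm{Bernoulli}(4^{i-j}).$$
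All coins and all copies of schemes are independent, and the $i$th term is computed only if $I_i=1$. The means telescope to $\mathbb E\Theta_0$. For $\|U\|_{\mathcal M}\le1$, the $L^2$ norm of $(\hat\Theta-A)U$ is at most
$$\delta_j+\sum_{i<j}2^{j-i}\cdot5\delta_i\le6\delta_j\le\delta.$$
This also bounds the standard deviation. The expected cost is at most $\Gamma\delta_j^{-1/2}(1+2\sum_{i<j}2^{i-j})\le3\Gamma\delta_j^{-1/2}$. ∎

**Parameters.** Let $K=32\big\lceil\exp\sqrt{\log(16\kappa)}\big\rceil$. Define $t_0=0$ and $t_k>0$ by $t_k^2-t_k=t_{k-1}^2$. Then $t_1=1$, $k/2\le t_k\le k$ and $\sum_{i\le k}t_i=t_k^2$. Put
$$\lambda_0=4L,\qquad\lambda_j=2\lambda_{j-1}/t_K^2,$$
and let $H$ be the first index with $\lambda_H\le\mu$.

The procedure below receives a homothetic copy $\mathcal Y\subset\mathcal X$ of $\mathcal X$, a center $o\in\mathcal Y$ and a vector $g$. It returns two points of $\mathcal Y$. A linear minimization over $\mathcal Y$ costs one LMO call.

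> **Algorithm 1** (`Nested FW`). Output the first point returned by $\mathrm{Solve}_H(\mathcal X,x^0,\nabla f(x^0))$.
>
> **$\mathrm{Solve}_0(\mathcal Y,o,g)$.** Run $4K^H$ FW iterations on $\langle g,\cdot\rangle+L\|\cdot-o\|^2$ over $\mathcal Y$. Let $x$ be the iterate with the smallest gap. Return $(x,(o+x)/2)$.
>
> **$\mathrm{Solve}_j(\mathcal Y,o,g)$ for $j\ge1$.** Set $x_0=z_0=o$ and $\delta=\lambda_j/(128\sqrt K)$. For $k=1,\dots,K$:
>
> 1. Let $h_k(y)=(1-1/t_k)x_{k-1}+y/t_k$ and $o_k=h_k(z_{k-1})$.
> 2. Let $g_k=g+\widehat{\rm Est}_\delta(o_k,o)$.
> 3. Let $(x_k,z_k')=\mathrm{Solve}_{j-1}(h_k(\mathcal Y),o_k,g_k)$ and $z_k=h_k^{-1}(z_k')$.
>
> Return $(x_K,(o+z_K)/2)$.

**Lemma B.3.** *Let $a=1/(16K)$, $D_{\mathcal Y}=\operatorname{diam}\mathcal Y$ and $\psi(u)=f(u)+\langle g-G(o),u\rangle$. For every fixed $u\in\mathcal Y$, the output $(x,z)$ of $\mathrm{Solve}_j(\mathcal Y,o,g)$ satisfies*
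$$\mathbb E\big[\psi(x)-\psi(u)+a\lambda_j\|x-o\|^2\big]\le\lambda_j\mathbb E\langle o-z,z-u\rangle+K^{j-H}\lambda_jD_{\mathcal Y}^2+\mu DD_{\mathcal Y}.\tag{7}$$

**Proof.** *Base case.* We have $\|\nabla\psi(o)-g\|\le\mu D$. Convexity and smoothness give
$$\psi(x)-\psi(u)\le\langle g,x-u\rangle+\tfrac L2\|x-o\|^2+\mu DD_{\mathcal Y}.$$
By Lemma B.1,
$$\langle g,x-u\rangle\le2L\langle o-x,x-u\rangle+K^{-H}\lambda_0D_{\mathcal Y}^2.$$
By (3) and (4), $2L\langle o-x,x-u\rangle=\lambda_0\langle o-z,z-u\rangle-L\|x-o\|^2$. Since $a\lambda_0\le L/2$, (7) follows.

*Induction step.* Write $\lambda=\lambda_j$ and $\lambda'=\lambda_{j-1}=\lambda t_K^2/2$. Define $y_k\in\mathcal Y$ by $x_k=h_k(y_k)$. The function associated with the $k$th recursive call is $\psi+\langle e_k,\cdot\rangle$, where
$$e_k=g_k-g-G(o_k)+G(o).$$
Given the first $k-1$ steps, $e_k$ has mean zero and second moment at most $\delta^2\|o_k-o\|^2$.

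Apply the induction hypothesis, conditionally on the input of that call, at the point $h_k(u)$. Both $h_k(u)$ and $o_k$ are determined before $e_k$ is drawn. Hence
$$\mathbb E\langle e_k,x_k-h_k(u)\rangle=\frac1{t_k}\mathbb E\langle e_k,y_k-z_{k-1}\rangle\ge-\frac{a\lambda'}{2t_k^2}\mathbb E\|y_k-z_{k-1}\|^2-\frac{\mathbb E\|e_k\|^2}{2a\lambda'}.$$
By convexity, $\psi(h_k(u))\le(1-1/t_k)\psi(x_{k-1})+\psi(u)/t_k$. Put $r_k=\mathbb E\psi(x_k)-\psi(u)$. Multiplying by $t_k^2$ gives
$$\begin{aligned}t_k^2r_k-t_{k-1}^2r_{k-1}+\frac{a\lambda'}2\mathbb E\|y_k-z_{k-1}\|^2\le{}&\lambda'\,\mathbb E\langle z_{k-1}-z_k,z_k-u\rangle+\frac{t_k^2\,\mathbb E\|e_k\|^2}{2a\lambda'}\\&+K^{j-1-H}\lambda'D_{\mathcal Y}^2+t_k\mu DD_{\mathcal Y}.\end{aligned}$$

Let $P=\sum_k\|z_k-z_{k-1}\|^2$ and $Q=\sum_k\|y_k-z_{k-1}\|^2$. Sum over $k$ using (3), divide by $t_K^2$, and apply (4):
$$r_K+\frac\lambda4\mathbb E(P+aQ)\le\lambda\mathbb E\langle o-z,z-u\rangle+\sum_k\frac{\mathbb E\|e_k\|^2}{2a\lambda'}+K^{j-H}\lambda D_{\mathcal Y}^2+\mu DD_{\mathcal Y}.\tag{8}$$

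It remains to show that the second term on the left pays for both the noise and $a\lambda\|x_K-o\|^2$. We have $\|z_k-o\|^2\le KP$ and $x_k=\sum_{i\le k}(t_i/t_k^2)y_i$. By Jensen's inequality,
$$\|x_k-o\|^2\le2KP+2Q/t_k\qquad(k\ge1).$$
Since $t_K\ge16$,
$$a\lambda\|x_K-o\|^2\le\frac\lambda8(P+aQ).$$
The point $o_k$ lies between $x_{k-1}$ and $z_{k-1}$, so $\|o_k-o\|^2\le2KP+2Q\le32K(P+aQ)$. Using $\lambda'\ge\lambda K^2/8$, we get
$$\sum_k\frac{\mathbb E\|e_k\|^2}{2a\lambda'}\le\frac{256K^3\delta^2}{\lambda'}\mathbb E(P+aQ)\le\frac\lambda8\mathbb E(P+aQ).$$
Substituting these two bounds into (8) proves (7). ∎

**Proof of Theorem 2.3(a).** At the top level $\psi=f$. Take $u$ to be a minimizer in (7). By (3), the expected error is at most $\frac52\mu D^2\le\varepsilon$.

We have $2/K^2\le\lambda_j/\lambda_{j-1}\le8/K^2$ and $\lambda_0/\mu=16\kappa$. Therefore
$$(K^2/8)^{H-1}\le16\kappa,\qquad H\le1+\tfrac12\sqrt{\log(16\kappa)},\qquad\lambda_j\ge\frac{2\mu}{K^2}\Big(\frac{K^2}8\Big)^{H-j}.$$
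The number of LMO calls is $O(K^{2H})=O(K^28^H\kappa)$.

Level $j$ computes $K^{H-j+1}$ estimates. By Lemma B.2, each costs at most $K^C\Gamma/\sqrt{\lambda_j}$ calls in expectation. Summing over $j$ gives at most $K^C8^{H/2}\Gamma/\sqrt\mu$ calls. Finally, $K^C8^H\le\Xi$ for a suitable constant in $\Xi$. ∎

### B.3 Non-convex upper bound: Theorem 2.4(a)

Put $\mu=\varepsilon/(4D^2)$, $\eta=\mu/L$, $\ell=\lceil\log_2(1/\eta)\rceil$ and $K=\lceil4\Delta/(\eta\varepsilon)\rceil$. Run (2) with the constant step $\eta$ and $g^0=\nabla f(x^0)$. For $k\ge1$, let $2^j$ be the largest power of two dividing $k$, put $\delta_j=\mu/(2^j\eta\ell)$, and set
$$g^k=\begin{cases}g^{k-2^j}+\mathrm{Est}_{\delta_j}(x^k,x^{k-2^j}),&2^j\eta\ell<1,\\ g^0+\mathrm{Est}_\mu(x^k,x^0),&\text{otherwise.}\end{cases}$$
Return a uniformly random point $\hat x$ among $x^0,\dots,x^{K-1}$.

**Proof.** Since $\|x^k-x^{k-2^j}\|\le2^j\eta D$, an estimate of the first kind has expected error at most $\mu D/\ell$. One of the second kind has expected error at most $\mu D$. When the recursion for $g^k$ is unrolled, $j$ strictly increases. So it contains at most $\ell$ estimates of the first kind and one of the second. Thus $\mathbb E\|g^k-\nabla f(x^k)\|\le2\mu D$.

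Smoothness and the choice of $s^k$ give
$$f(x^{k+1})\le f(x^k)-\eta\,\mathbf{gap}(x^k)+\eta D\|g^k-\nabla f(x^k)\|+L\eta^2D^2/2.$$
Summing over $k$, we obtain $\mathbb E\,\mathbf{gap}(\hat x)\le\Delta/(K\eta)+\frac52\mu D^2\le\varepsilon$.

Each level $j$ of the first kind costs at most $(K/2^j)\,m(\delta_j)\le K\eta\ell\,\Gamma_1(\mu)/\mu$ calls. The second kind occurs at most $K\eta\ell$ times and obeys the same bound. Since $K\eta\le5\Delta/\varepsilon$, the total is as claimed. ∎

### B.4 A hard instance for an arbitrary oracle

#### B.4.1 A hard covariance

Let $\mathcal W=\{UU^\top:\|U\|_{\mathcal M}\le1\}$. Equivalently, $\mathcal W$ consists of the $W\succeq0$ with $\operatorname{tr}((M\otimes I_p)W)\le1$ for all $M\in\mathcal M$. This set is compact and convex. If $W\in\mathcal W$ and $0\preceq W'\preceq W$, then $W'\in\mathcal W$. Define
$$V_W(m)=\inf\ \mathbb E\|(\Theta-A)W^{1/2}\|^2,$$
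where the infimum is over $m$-call schemes. It is non-increasing in $m$. Restricting to bounded $\Theta$ does not change it, because a very large $\Theta$ can be replaced by zero.

We need a covariance for which a *constant fraction* of the signal stays unknown for many calls.

**Lemma B.4.** *Let $0<\delta<L$. There are $W\in\mathcal W$ and an integer $m\ge0$ such that $\sigma:=\|AW^{1/2}\|$ satisfies*
$$\delta\le\sigma\le L,\qquad V_W(m)\ge\frac{\sigma^2}{32},\qquad(m+1)\sigma^\nu\ge\tfrac12\,m(\delta)\,\delta^\nu\quad\text{for }\nu\in\{1/2,1\}.$$

**Proof.** Put $m_0=m(\delta)-1$. The matrices $\mathbb E(\Theta-A)^\top(\Theta-A)$ of bounded $m_0$-call schemes form a convex set, because schemes can be mixed. None of these schemes has accuracy $\delta$. The minimax theorem, for a bilinear function with one compact convex domain, gives $W_0\in\mathcal W$ with $V(m_0)\ge\delta^2$. Here $V:=V_{W_0}$.

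Let $m_{i+1}=\lfloor m_i/2\rfloor$, and let $j$ be the first index with $V(m_{j+1})\le16V(m_j)$. It exists because the sequence $m_i$ is eventually zero. Put $m=m_{j+1}$. Then
$$V(m)\ge16^j\delta^2,\qquad V(2m)\ge V(m)/16,\qquad m+1\ge2^{-j-1}m(\delta).$$

Take an $m$-call scheme whose error under $W_0$ is at most $2V(m)$. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the rows of $S_1W_0^{1/2},\dots,S_mW_0^{1/2}$. Set
$$W=\mathbb E\big[W_0^{1/2}\Pi W_0^{1/2}\big]\preceq W_0.$$
Then $\sigma^2=\mathbb E\|AW_0^{1/2}\Pi\|^2$ is the error of the best $\Theta$ for these sketches. Hence $V(m)\le\sigma^2\le2V(m)$. In particular $\sigma\ge4^j\delta$. Together with $W\in\mathcal W$, this gives the first and third claims.

Now let $\Theta$ be any $m$-call scheme, run independently of $\Pi$. Then
$$\mathbb E\|(\Theta-A)W^{1/2}\|^2=\mathbb E\|(\Theta-A)W_0^{1/2}\Pi\|^2=\mathbb E\min_{\Theta'}\|(\Theta+\Theta'-A)W_0^{1/2}\|^2,$$
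where the rows of $\Theta'$ range over the row span of $S_1,\dots,S_m$. The sum $\Theta+\Theta'$ is the output of a $2m$-call scheme. So the last expression is at least $V(2m)\ge\sigma^2/32$. ∎

#### B.4.2 The construction

Fix $W,m,\sigma$ from Lemma B.4, a chain length $T$, a radius $R$ and a small $\theta\in(0,1)$. We work on the ball $\|x\|\le R$ with $x^0=0$, and rescale later.

**Hidden variables.** Take $T$ disjoint groups of $q_1$ columns of $x$, and denote them by $x^{[t]}\in\mathbb R^{p\times q_1}$. Any remaining columns are unused. For each $t$, draw an independent uniformly random orthonormal frame $(u_t,U_t)\in\mathbb R^{q_1\times(1+q_0)}$. Put
$$y_t=(x^{[t]}u_t)_1\in\mathbb R,\qquad z_t=x^{[t]}U_t\in\mathbb R^{p\times q_0},\qquad\xi_t=(y_t,z_t).$$
The entries of $\xi=(\xi_t)_{t\le T}$ are the coordinates of $x$ along orthonormal directions. A function of $\xi$ therefore has the same gradient norm and the same FW gap on the $x$-ball as on the $\xi$-ball.

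Independently, draw matrices $Z_t\in\mathbb R^{np\times q_0}$ with i.i.d. columns $\mathcal N(0,W/(q_0\sigma^2))$. Write $Z_t=(Z_{t,1},\dots,Z_{t,n})$ and $v_t=AZ_t$. The *good event* is
$$\big|\|v_t\|^2-1\big|\le\theta\quad\text{and}\quad\|Z_t\|_{\mathcal M}\le2/\sigma\qquad\text{for all }t.$$
By the law of large numbers, its probability tends to one as $q_0\to\infty$.

**Locks.** Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,2]$ and $1$ on $[3,\infty)$. Fix a convex $C^2$ function $\phi$ that equals $16$ on $[0,1]$, is affine on $[4,\infty)$, and satisfies $\min\{\phi''(s),\phi'(s)/s\}\ge C_1$ on $[2,3]$. Here $C_1$ is a large absolute constant. With $\chi_t=\chi(\|\xi_t\|/\theta)$, put
$$\alpha_t=400\,\chi_t\big(\|z_t\|^2-2y_t\langle v_t,z_t\rangle+(1+\theta)y_t^2\big)+\theta^2\phi(\|\xi_t\|/\theta).$$
On the good event, the bracket equals $\|z_t-y_tv_t\|^2+\theta_ty_t^2$ with $\theta_t\in[0,2\theta]$. Hence, on the ball,
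$$\alpha_t=400\|z_t-y_tv_t\|^2+o(1),\quad\text{and likewise for the gradients.}\tag{9}$$
Throughout, $o(1)$ refers to $\theta\to0$ with $T$ and $R$ fixed. It is uniform in $q_0$, $q_1$ and the good realizations.

**Links.** Put $\beta_t=(y_t-y_{t+1})^2$ for $t<T$, and $\beta_T=0$. Define
$$\Psi_t=2\alpha_t+\frac{(\beta_t-\alpha_t)_+^2}{2\beta_t}.$$
We call the second term the *hinge* and read it as zero when $\beta_t=0$. While $y_{t+1}$ is small, the hinge vanishes unless $z_t/y_t$ is a good estimate of $v_t$. This is what hides the next link.

**Summands.** Let $\Upsilon:\mathbb R^T\to\mathbb R$ be $L_\Upsilon$-smooth and *$\theta$-flat*. This means that, for each $t\ge2$, it is constant in $y_t$ on $[-\theta,\theta]$, whatever the other coordinates are. Let $\ell_t(V)=-1600\,\chi_t\,y_t\langle V,z_t\rangle$, so that $2\alpha_t-\ell_t(v_t)$ does not depend on $Z_t$. With $b$ from (6), define
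$$\Phi=\Upsilon(y)+\sum_t\Psi_t,\qquad\Phi_i=b_i\Big(\Phi-\sum_t\ell_t(v_t)\Big)+\sum_t\ell_t(Z_{t,i}).$$
The average of the $\Phi_i$ is $\Phi$.

**Lemma B.5.** *On the good event, $\sum_t\Psi_t$ is convex and $C$-smooth, it is minimized at $\xi=0$, and $\Psi_t\ge\beta_t/2$. The Jacobian of $(\Phi_i)_i$ is Lipschitz in $\|\cdot\|_{\mathcal M}$ with constant $C/\sigma+L_\Upsilon/L$.*

**Proof.** Multiplying a quadratic form in $\xi_t$ by $\chi_t$ increases the bound on its Hessian by at most an absolute factor. So the first term of $\alpha_t$ has a bounded Hessian. That Hessian is positive semidefinite outside the annulus $2\theta\le\|\xi_t\|\le3\theta$.

The Hessian of the second term has the eigenvalues $\phi''(s)$ and $\phi'(s)/s$, where $s=\|\xi_t\|/\theta$. They are non-negative, bounded, and at least $C_1$ on the annulus. For $C_1$ large, $\alpha_t$ is thus convex and $C$-smooth, with $\alpha_t\ge16\theta^2$. Being non-negative and smooth, $\alpha_t$ and $\beta_t$ satisfy
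$$\|\nabla\alpha_t\|^2\le C\alpha_t,\qquad\|\nabla\beta_t\|^2\le C\beta_t.\tag{10}$$

As a function of $(\alpha,\beta)$, the hinge is the perspective of the convex function $\frac12(1-s)_+^2$, so it is convex. Moreover,
$$\partial_\alpha\Psi=1+\min\{1,\alpha/\beta\},\qquad\partial_\beta\Psi=\tfrac12-\tfrac12\min\{1,\alpha^2/\beta^2\}.\tag{11}$$
Both derivatives are non-negative, so $\Psi_t$ is convex in $\xi$. The functions in (11) are bounded and continuous. Their derivatives are $O(1/\beta)$ where $\beta>\alpha$ and zero where $\beta<\alpha$. By (10) and the chain rule, $\Psi_t$ is $C$-smooth. Each variable occurs in at most two links, so the sum is $C$-smooth too.

We have $\Psi_t\ge32\theta^2$, with equality at zero. If $\beta_t>\alpha_t$, then $\Psi_t=\alpha_t+(\alpha_t^2+\beta_t^2)/(2\beta_t)\ge\beta_t/2$. Otherwise $\Psi_t=2\alpha_t\ge\beta_t/2$.

Finally, $\ell_t(V)$ is $C\|V\|$-smooth. By (6), the first part of $\Phi_i$ contributes at most $(C+L_\Upsilon)/L$ to the Lipschitz constant. For two points $\xi_t,\xi_t'$, the difference of the gradients of $\ell_t(V)$ is linear in $V$, with operator norm at most $C\|\xi_t-\xi'_t\|$. Apply (5) to $Z_t$ and add the squares over the orthogonal groups $t$. The second part thus contributes at most $C/\sigma$. Since $\sigma\le L$, the claim follows. ∎

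#### B.4.3 Each link costs many calls

**Lemma B.6.** *There is an absolute constant $T_0$ with the following property. Fix $T\ge T_0$, $R$ and $\theta$, and take $q_0$ and then $q_1$ large enough. Consider any algorithm that queries and outputs points of the ball and makes at most $(m+1)T/200$ calls to $(\Phi_i)_i$. With probability at least $0.9$, the good event holds and its output satisfies $|y_T|\le\theta$.*

**Proof.** Treat the output as one more query, and append dummy calls after it. Generate each sketch from the chosen action and a fresh uniform random variable. We compare the true run with a simulated run that proceeds in stages $t=1,\dots,T-1$.

*The simulation.* In stage $t$, answer with the functions $\Phi_i^{(t)}$. These are obtained from $\Phi_i$ by deleting the hinge of link $t$ and setting $\xi_s=0$ for all $s>t$. Off the good event, an undefined derivative of a hinge is read as zero.

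The function $\Phi_i^{(t)}$ depends on $Z_t$ only through $\ell_t(Z_{t,i})$. So an answer is determined by:

- the query, the sketch $S$, the frames $1,\dots,t$ and $Z_1,\dots,Z_{t-1}$;
- the matrix $SZ_t$;
- the $2n$ numbers $\langle Z_{t,i},z_t\rangle$ at the two query points.

The initial gradient depends only on the first frame.

For the sketches drawn so far in the current stage, let
$$\rho=\sigma^{-2}\min_\Theta\|(\Theta-A)W^{1/2}\|^2,$$
where the rows of $\Theta$ lie in their row span. It starts at one and never increases. The stage ends after its $(m+1)$st call, or earlier, as soon as $\rho<1/64$. Every query is therefore chosen while $\rho\ge1/64$.

*Step 1: stages are long.* Condition on the seed of the algorithm, all frames, all $Z_s$ and the previous stages. The actions in the current stage are then functions of its earlier sketches. Extend them arbitrarily to $m$ calls if the stage ends sooner. They define an $m$-call scheme, so after $m$ calls $\mathbb E\rho\ge1/32$ by Lemma B.4.

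Since $\rho\le1$, the stage has full length $m+1$ with conditional probability at least $1/64$. The number of full stages thus stochastically dominates $\mathrm{Bin}(T-1,1/64)$. For $T_0$ large, it is at least $T/100$ with probability $0.99$. In that case the output is produced before stage $T-1$ ends.

*Step 2: later groups stay hidden.* The simulated run before stage $s$ is independent of frame $s$. For any fixed point of the ball, $\mathbb E\|\xi_s\|^2\le(q_0+1)R^2/q_1$. The simulation has at most $2(m+1)T$ query points. By Markov's inequality and a union bound, for $q_1$ large the following holds with probability $0.99$: every query of every stage $t$ has $\|\xi_s\|\le\theta$ for all $s>t$.

*Step 3: the current lock stays closed.* Condition on all randomness except $Z_t$. During stage $t$, the data listed above are linear measurements of the Gaussian matrix $Z_t$, each chosen as a function of the earlier ones. By successive Gaussian conditioning, the posterior law of $v_t$ is Gaussian. Its covariance $\Sigma$ is the same as if the realized measurements had been fixed in advance.

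The prior covariance of $v_t$ has trace one and operator norm at most $1/q_0$. Conditioning on the matrices $SZ_t$ leaves trace $\rho$. Each further scalar measurement subtracts a rank-one matrix of norm at most $1/q_0$. So whenever a query is chosen, and $q_0$ is large,
$$\operatorname{tr}\Sigma\ge\frac1{64}-\frac{2nm}{q_0}\ge\frac1{100},\qquad\operatorname{tr}\Sigma^2\le\frac1{q_0}.$$
Among balls of a given radius, a Gaussian measure gives the most mass to the one centered at its mean (Anderson, 1955). The squared distance to the mean has expectation $\operatorname{tr}\Sigma$ and variance $2\operatorname{tr}\Sigma^2$. By Chebyshev's inequality, a query with $y_t\neq0$ satisfies $\|z_t/y_t-v_t\|^2<1/200$ with probability at most $C/q_0$. So for $q_0$ large, with probability $0.99$, every query of every stage $t$ satisfies
$$\|z_t-y_tv_t\|^2\ge y_t^2/200.$$

*Step 4: the two runs agree.* Assume the good event and the events of Steps 1–3. Together they have probability at least $0.9$. Consider a query in stage $t$.

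- If $\|\xi_t\|\le3\theta$, then $\beta_t\le16\theta^2\le\alpha_t$.
- Otherwise $\chi_t=1$, and $\beta_t\le2y_t^2+2\theta^2\le\alpha_t$.

So the hinge of link $t$ vanishes together with its gradient. For $s>t$, the terms $\Psi_s$ and $\ell_s$ have zero gradient, and $\Upsilon$ is flat in $y_s$. Hence $\nabla\Phi_i=\nabla\Phi_i^{(t)}$ at the query. By induction on the calls, the true and simulated runs coincide. Step 2 then gives $|y_T|\le\theta$ at the output. ∎

### B.5 Lower bounds: Theorems 2.3(b) and 2.4(b)

Let $C_2$ be the large absolute constant in the argument of $\Gamma_\nu$. If $\Gamma_\nu(C_2\varepsilon/D^2)=0$, there is nothing to prove. Otherwise choose $\delta\in[C_2\varepsilon/D^2,L)$ attaining at least half of the supremum, and apply Lemma B.4. Then
$$(m+1)\sigma^\nu\ge\tfrac14\Gamma_\nu(C_2\varepsilon/D^2),\qquad\sigma D^2\ge C_2\varepsilon.\tag{12}$$

On the ball of diameter $D$, define
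$$f_i(x)=\lambda r^2\Phi_i(x/r),\qquad r=\frac D{2R},\qquad\lambda=c_0\sigma,$$
where $c_0$ is a small absolute constant. By Lemma B.5, Assumption 1.2 holds on the good event provided $\lambda L_\Upsilon\le L/2$.

Suppose that every point with $|y_T|\le\theta$ has error at least $2\varepsilon$. We claim that an algorithm of expected error $\varepsilon$ then needs more than $(m+1)T/1000$ expected calls on some good instance. If not, stop it when it is about to exceed $(m+1)T/200$ calls. On each good instance this changes the output with probability at most $1/5$. By Lemma B.6, on some good instance the original output has $|y_T|\le\theta$ with probability at least $0.7$. Its expected error is then at least $1.4\varepsilon$, a contradiction.

It remains to choose $\Upsilon$, $T$ and $R$.

#### B.5.1 Convex case

Take $\Upsilon=\frac12(y_1-1)^2$ and $R=2\sqrt T$. Then $\Phi$ is convex and $\lambda L_\Upsilon\le L/2$. By Lemma B.5 and the Cauchy–Schwarz inequality,
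$$\Phi\ge\frac12(1-y_1)^2+\frac12\sum_{t<T}(y_t-y_{t+1})^2\ge\frac{(1-y_T)^2}{2T}.$$
The point with $\xi_t=(1,v_t)$ for all $t$ is feasible, and $\Phi=o(1)$ there by (9). For small $\theta$, every point with $|y_T|\le\theta$ therefore has
$$f-f^*\ge\frac{\lambda r^2}{3T}=\frac{\lambda D^2}{48T^2}.$$
This is at least $2\varepsilon$ for $T=\lfloor\sqrt{\lambda D^2/(96\varepsilon)}\rfloor$. For $C_2$ large we have $T\ge T_0$. The resulting bound is $c(m+1)\sqrt{\sigma D^2/\varepsilon}$, and (12) proves Theorem 2.3(b). ∎

#### B.5.2 Non-convex case

An ordinary chain of length $T$ needs a ball of radius $\sqrt T$. To fit a longer chain into the ball, we let a window of about $w$ active coordinates slide along it. For $1\le w\le T$, put
$$E(y)=-\sum_{t=1}^T\Big(3\int_0^{(y_t)_+}\!\min\{s,1\}\,ds+\frac t{2w}(y_t)_+^2\Big)+\frac{5T}w\big(\|y_+\|-27\sqrt w\big)_+^2,$$
$$\Upsilon_\theta(y)=\tfrac12(y_1-1)^2+E(y-\theta\mathbf 1)+\tfrac32\|(y+\theta\mathbf 1)_-\|^2,$$
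where $y_-=(-y)_+$. The last term of $E$ is a multiple of the squared distance to a convex set. Hence $\Upsilon_\theta$ is $CT/w$-smooth. It is $\theta$-flat, and $\nabla\Upsilon_\theta=\nabla\Upsilon_0+o(1)$.

With $s=\|y_+\|$, we have
$$E(y)\ge\frac Tw\Big(-2s^2+5(s-27\sqrt w)_+^2\Big)\ge-CT.$$
Taking $\Upsilon=\Upsilon_\theta$ therefore gives $\Phi(0)-\inf\Phi\le CT$.

**Lemma B.7.** *Let $h=\Upsilon_0+\frac12\sum_t\beta_t$. If $y_T<1$, then $\|\nabla h(y)\|_\infty>1/2$.*

**Proof.** Set $y_0=1$ and $y_{T+1}=y_T$. Then
$$\partial_th=(2y_t-y_{t-1}-y_{t+1})-3(y_t)_--3\min\{(y_t)_+,1\}+c_t(y_t)_+,\qquad c_t=\omega-t/w,$$
where $\omega\ge0$ does not depend on $t$ and vanishes unless $\|y_+\|>27\sqrt w$. Suppose that $|\partial_th|\le1/2$ for all $t$.

At a smallest coordinate, if it is negative, the first bracket is non-positive. This gives $y_t\ge-1/6$ for all $t$.

The set $I=\{t:c_t\le1\}$ is a final segment of $\{1,\dots,T\}$. If $t\in I$, $y_t<1$ and $y_{t-1}\ge1$, then
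$$\partial_th\le2(y_t)_+-1+\tfrac16-3(y_t)_++(y_t)_+=-\tfrac56,$$
which is excluded. Backward induction from $y_T<1$ shows that $y_t<1$ and $y_{t-1}<1$ for all $t\in I$. Since $y_0=1$, we get $1\notin I$. Thus $\omega>0$ and $\|y_+\|^2>729w$.

If the largest coordinate $y_t$ exceeds one, then $t\notin I$ and the first bracket is non-negative. So $y_t\le c_ty_t\le7/2$. All coordinates therefore lie in $[-1/6,7/2]$, and the formula for $\partial_th$ gives
$$(y_t)_+\le\frac{12}{\max\{1,|c_t|\}}.$$
The $c_t$ form an arithmetic progression with step $1/w$. Comparing the sum with an integral gives $\|y_+\|^2\le144(4w+1)\le720w$, a contradiction. ∎

**Lemma B.8.** *There are absolute constants $C_3\ge1$ and $c_3>0$ with the following property. Let $R\ge C_3$, let $w=\min\{T,R^2/C_3^2\}$ and let $\theta$ be small. On the good event, every point of the ball with $|y_T|\le\theta$ has FW gap at least $c_3R$ for $\Phi$.*

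**Proof.** *Case $\|\xi\|\le R/2$.* The gap is at least $R\|\nabla\Phi\|/2$. By (9) and (11), the gradient in the variables $z_t$ gives
$$\sum_t\alpha_t\le C\|\nabla\Phi\|^2+o(1).$$
By (10) and (11), $\|\nabla_y\Psi_t-\frac12\nabla\beta_t\|\le C\sqrt{\alpha_t}$. Each $y_t$ occurs in at most two links, so $\|\nabla h\|\le C\|\nabla\Phi\|+o(1)$. Lemma B.7 now gives $\|\nabla\Phi\|\ge c$.

*Case $\|\xi\|\ge R/2$.* Put $s=\|y_+\|$. First compare $\xi$ with the feasible point $\xi'$ whose $y$-part is $y_+$ and whose $z$-part is zero. We have $\langle\nabla\Upsilon_0,y-y_+\rangle\ge3\|y_-\|^2$. By convexity and (9),
$$\Big\langle\nabla\sum_t\Psi_t(\xi),\,\xi-\xi'\Big\rangle\ge800\sum_t\|z_t-y_tv_t\|^2-Cs^2-o(1).$$
Also $\|\xi\|^2\le5s^2+5\|y_-\|^2+2\sum_t\|z_t-y_tv_t\|^2$. So the gap is at least $R^2/8-C_4s^2-o(1)$ for an absolute constant $C_4\ge1$. This suffices if $C_4s^2\le R^2/16$.

Otherwise, with $C_3=216\sqrt{C_4}$, we have $s\ge54\sqrt w$. Now compare $\xi$ with the origin. The convex part $\sum_t\Psi_t$ contributes a non-negative amount, and
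$$\langle\nabla\Upsilon_0,y\rangle\ge-\tfrac14-\Big(3+\frac Tw\Big)s^2+\frac{5T}ws^2\ge s^2-\tfrac14\ge cR^2.\qquad∎$$

**Proof of Theorem 2.4(b).** After rescaling, the gap is at least $c_3\lambda D^2/(4R)$. This equals $2\varepsilon$ for $R=c_3\lambda D^2/(8\varepsilon)$. Take
$$T=\Big\lfloor\frac{c_4\,\Delta R^2}{\lambda D^2}\Big\rfloor$$
with a small absolute constant $c_4$. For small $c_0$ and $c_4$,
$$f(0)-f^*\le C\lambda r^2T\le\Delta,\qquad\lambda L_\Upsilon\le C\lambda\Big(1+\frac T{R^2}\Big)\le Cc_0L+Cc_4\frac\Delta{D^2}\le\frac L2.$$
Since $\Delta\ge\varepsilon$, a large $C_2$ ensures that $R\ge C_3$ and $T\ge T_0$. The resulting bound is $c(m+1)\sigma\Delta D^2/\varepsilon^2$, and (12) completes the proof. ∎

### B.6 Special cases

**Proof of Lemma 3.1.** (i) Repeat the action $m$ times. A row of $\nabla f_i$ is then seen with probability $s_i=1-(1-\pi_i)^m$. Weight every seen row by $1/(ns_i)$, which gives an unbiased estimate.

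Within a block, let $\Sigma$ be the covariance matrix of the variables $\mathbf 1\{\text{row of }i\text{ is seen}\}/s_i$. Two rows are both missed with probability at most $(1-\pi_i)^m(1-\pi_j)^m$, so $\Sigma_{ij}\le0$ for $i\ne j$. Since also $\Sigma\succeq0$,
$$\sum_{i,j}\Sigma_{ij}\langle u_i,u_j\rangle\le\sum_i\Sigma_{ii}\|u_i\|^2-\sum_{i\ne j}\Sigma_{ij}\|u_i\|\|u_j\|\le2\sum_i\Sigma_{ii}\|u_i\|^2.$$
Moreover, $\Sigma_{ii}\le1/(e^{m\pi_i}-1)\le24(m\pi_i)^{-2/\nu}$. Summing over the blocks, the squared accuracy is at most $48(B_\nu/m)^{2/\nu}$. Hence $m(\delta)\le1+CB_\nu\delta^{-\nu}$. Since $m(\delta)=0$ for $\delta\ge L$, (i) follows.

(ii) Let $U$ have orthogonal rows, with squared norm $L_i^2/p$ for the rows of summand $i$. The columns of $\Theta$ that correspond to unseen rows are zero. Therefore
$$\mathbb E\|(\Theta-A)U\|^2\ge\frac1{n^2}\sum_iL_i^2\ \mathbb E[\text{fraction of the rows of summand $i$ not seen}].\tag{13}$$
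Let $I_j=\{i:2^{-j-1}<\pi_i\le2^{-j}\}$ be non-empty. After $\lfloor2^{j-1}\rfloor$ calls, the expected unseen fraction is at least $1/2$ for each $i\in I_j$. So $m(\delta)\ge2^{j-1}$ for
$$\delta^2=\frac1{4n^2}\sum_{i\in I_j}L_i^2.$$
This $\delta$ is at least $\mu$ in both stated ranges. Choosing the class that contributes most to $B_\nu^{2/\nu}$ gives $\Gamma_\nu(\mu)\ge cB_\nu/\ell^{\nu/2}$. Finally, $\Gamma_\nu(\mu)\ge L^\nu$ because $m(\delta)\ge1$ for $\delta<L$. ∎

Corollaries 3.3 and 3.4 follow by substitution.

**Proof of Corollary 3.2.** Apply Lemma 3.1(i) with $\pi_i=L_i^s/\sum_jL_j^s$. Since $1/s=1/\nu+1/2$,
$$B_\nu=\Big(\tfrac1n\big(\textstyle\sum_iL_i^s\big)^{1/s}\Big)^\nu=n^{1-\nu/2}L_{(s)}^\nu\ge L^\nu.$$

For the lower bound, order the constants so that $L_1\ge\dots\ge L_n$. After $\lfloor j/2\rfloor$ calls, at least $j/2$ of the first $j$ summands are unseen. By (13), $m(\delta)\ge j/2$ for $\delta=\sqrt j\,L_j/(2n)$. Thus $\delta^\nu m(\delta)\ge c(j^{1/s}L_j/n)^\nu$. Now use
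$$\sum_jL_j^s\le(1+\log n)\max_jjL_j^s\qquad\text{and}\qquad\nu/s\le3/2.$$
For equal constants, take $j=n$. ∎

**Proof of Corollary 3.5.** Write $2S_j=(\mathbf 1+\zeta_j)^\top$, where $\zeta_j$ has independent random signs.

*Upper bounds.* The scheme $\Theta=\frac2{nm}\sum_jS_j$ has squared accuracy at most $L^2/(nm)$.

A new sketch lies outside a given proper subspace with probability at least $1/2$. By Hoeffding's inequality, $m\ge4n$ sketches span $\mathbb R^n$ except with probability $e^{-m/8}$. Take $\Theta=A$ if they do, and $\Theta=0$ otherwise. The two schemes give, for $\delta<L$,
$$m(\delta)\le1+16\log(L/\delta)+\min\{L^2/(n\delta^2),\,4n\}.$$
The minimum is at most each of $L^2/(n\delta^2)$, $2L/\delta$ and $C\sqrt{nL/\delta}$. The upper bounds follow.

*Lower bounds.* For any scheme,
$$(\Theta-A)^\top=\gamma_0\mathbf 1+\sum_{j=1}^m\gamma_j\zeta_j\qquad\text{with}\qquad\sum_{j\ge1}\gamma_j-\gamma_0=\frac1n.$$
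Hence $\|\gamma\|^2\ge1/(n^2(m+1))$.

Multiplying the rows of $(\mathbf 1,\zeta_1,\dots,\zeta_m)$ by independent signs preserves its singular values and makes all its entries independent signs. The least singular value of such a matrix is at least $\sqrt n-C(\sqrt{m+1}+t)$ with probability $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.6.1). For $m+1\le cn$, it is therefore at least $\sqrt n/2$ with probability at least $1/2$.

Taking $U=LI_n$ gives squared error at least $L^2/(8n(m+1))$. So $m(\delta)\ge cL^2/(n\delta^2)$ for $CL/n\le\delta<L$. Choose $\delta=\max\{\mu,CL/n\}$ and combine with $\Gamma_\nu(\mu)\ge L^\nu$. If this $\delta$ is at least $L$, then $n\le C$ and the last bound suffices alone. ∎
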